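# How Many Past Problems Justify an Attribute Vocabulary?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that estimates probabilities by ignoring irrelevant attributes depends on its attribute vocabulary. We ask how many randomly drawn decision problems a vocabulary must have served before it can be trusted on a new one, when *every* map from states to $n$ binary attributes is a candidate. We assume that losses are bounded and that all problems share one distribution on states. If the agent has $2^d$ decision rules, then $\tilde O(nd/\varepsilon^2)$ problems suffice to judge all vocabularies to within $\varepsilon$, however many states there are. For worst-case rule classes, with neither $n$ nor $d$ exponentially larger than the other, this is optimal up to logarithms. If a vocabulary has independent attributes, and only $k$ of them were relevant to each past probability, then $\tilde O(nk^2/\varepsilon)$ problems suffice. Without independence, no polynomial in $n$ and $k$ gives this guarantee. These bounds count problems, not computation or observations per problem.

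## 1 INTRODUCTION

This paper is about how an agent can justify the attributes it uses to describe the world. Suppose that an agent $M$ runs a ferry service. New questions keep arriving: whether the morning crossing will be late, whether the car deck will fill, whether the harbor will close. $M$ describes each day by attributes such as the wind, the tide, the season and the day of the week, and finds that only a few matter to any one question. As [Grove and Koller, 1991] show, $M$ can then ignore the others, pool its observations, and obtain much better estimates.

Grove and Koller also point out that this advantage belongs to the vocabulary. If we exchange the recorded values of wind and tide on weekends, no information is lost, yet a question that depended on one attribute now depends on three. They liken this to the "grue" paradox of [Goodman, 1955]. They advise that attributes be independent in some sense, and they single out the vocabulary as the main factor in their method's success. They leave open how to choose it.

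Goodman's own answer was *entrenchment*: we should trust the predicates that have served us before. There is an obvious statistical objection. On a set $W$ of states there are $2^{n|W|}$ vocabularies of $n$ binary attributes, and $|W|$ is typically exponential in $n$, or larger. Among so many candidates, one expects some to fit the past by accident. The general theory of learning to learn [Baxter, 2000] accordingly asks for a number of past problems that grows with the capacity of the class of vocabularies, which here is about $n|W|$.

We show that this capacity is irrelevant to the number of problems, provided that all problems concern the same distribution on states. For bounded losses and independently drawn problems, our results are as follows.

- With $2^d$ decision rules, $\tilde O(nd/\varepsilon^2)$ problems suffice to evaluate all vocabularies to within $\varepsilon$. To trust a vocabulary with a perfect record, $\tilde O(nd/\varepsilon)$ suffice (Theorem 3.1).
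- For suitable rule classes, both bounds are optimal up to logarithms among all learning procedures. This requires each of $n,d$ to exceed a constant times the logarithm of the other (Theorem 3.4).
- Suppose that the attributes are independent, and that each past probability depended on only $k$ of them. Then $\tilde O(nk^2/\varepsilon)$ problems suffice, although a single probability table has $2^k$ entries (Theorem 4.1).
- The independence condition cannot be dropped. A vocabulary of dependent attributes can have a perfect record on superpolynomially many problems and still fail on every problem it has not met (Theorem 4.2).

The last two results give a precise reason for Grove and Koller's advice. Section 5 gives extensions, and Section 6 discusses earlier work, including the sources of our techniques.

## 2 THE UNDERLYING MODEL

### 2.1 STATES AND VOCABULARIES

The world is a finite probability space $(W,\pi)$. A *vocabulary* is any map
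$$A=(A_1,\dots,A_n):W\to\{0,1\}^n .$$
It need not be one-to-one or have a short description. For $S\subseteq[n]=\{1,\dots,n\}$, we write $A_S$ for the attributes indexed by $S$. A vocabulary is *independent* if $A_1,\dots,A_n$ are mutually independent under $\pi$.

### 2.2 PROBLEMS AND RULES

A *problem* $\tau$ is a decision matrix: it assigns a loss $\ell_\tau(a,w)\in[0,1]$ to each action $a$ and state $w$. In an *estimation problem* there is a probability $p_\tau(w)$ for each state, the actions are numbers in $[0,1]$, and $\ell_\tau(a,w)=(a-p_\tau(w))^2$. An event is treated as the estimation problem for its indicator.

A *rule* maps $\{0,1\}^n$ to actions. The agent has a fixed class $\mathcal G$ of at most $2^d$ rules, where $d\ge1$ is an integer. It may use a different rule for each problem, so we measure a vocabulary by
$$L(A,\tau)=\min_{g\in\mathcal G}\ \mathbb E_{w\sim\pi}\ \ell_\tau(g(A(w)),w).$$
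For example, take $\mathcal G$ to be the decision trees of depth $k$ whose leaves hold multiples of $\varepsilon$. This allows $k$ relevant attributes, which may vary with the context, and gives $d=O(2^k\log(2n/\varepsilon))$.

### 2.3 EXPERIENCE

The agent meets a random sequence of problems $\tau_1,\dots,\tau_m$. For a bounded function $f$ of problems, put
$$\widehat f=\frac1m\sum_{i=1}^m f(\tau_i),\qquad \overline f=\frac1m\sum_{i=1}^m\mathbb E[f(\tau_i)\mid\tau_1,\dots,\tau_{i-1}].$$
We write $\widehat L(A)$ and $\overline L(A)$ for these quantities when $f=L(A,\cdot)$. Thus $\widehat L(A)$ is the vocabulary's record. If the problems are independent and identically distributed (i.i.d.), then $\overline L(A)$ is its expected loss on a new problem. Theorems 3.1 and 4.1 allow arbitrary dependence between problems.

Throughout, $J=\lceil\log_2m\rceil+1$. The letters $C,c,C_0,C_1$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

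## 3 THE VOCABULARY PROBLEM

### 3.1 HOW MANY PROBLEMS SUFFICE

To *use* a vocabulary we need its value at every state. To *judge* it on a problem we need only its values at about $d$ random states, since that many suffice to compare $2^d$ rules. These values take about $nd$ bits, and the same states serve for every problem. This suggests that, for the purpose of judging vocabularies, there are effectively only $2^{O(nd)}$ of them. The following theorem confirms this.

**Theorem 3.1:** *Let $\eta,\delta\in(0,1]$. With probability at least $1-\delta$, every vocabulary $A$ satisfies*
$$|\overline L(A)-\widehat L(A)|\le\eta\,\big(\overline L(A)+\widehat L(A)\big)+C\,\frac{ndJ^2+J\ln(2/\delta)}{\eta m}.$$

Write $x=(ndJ^2+J\ln(2/\delta))/m$. The choices $\eta=\min(1,\sqrt x)$ and $\eta=1/2$ give, respectively,
$$|\overline L-\widehat L|=O(\sqrt x)\qquad\text{and}\qquad\overline L\le3\widehat L+O(x).\tag{1}$$
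These are the two bounds announced in the introduction.

We need two lemmas. The first applies whenever an object is summarized by a random *sketch* whose distribution is close, in relative entropy, to a fixed one.

**Lemma 3.2:** *Let $P_0$ be a distribution on a finite set of sketches, let $h(z,\tau)$ be bounded, and let $\lambda>0$. There is a function $U$ of $\tau_1,\dots,\tau_m$, with $\mathbb Ee^U\le1$, such that every distribution $P$ on sketches satisfies*
$$\overline{\mathbb E_Ph}-\widehat{\mathbb E_Ph}\le\lambda\Big(\overline{\mathbb E_Ph^2}+\widehat{\mathbb E_Ph^2}\Big)+\frac{\mathrm{KL}(P\|P_0)+U}{\lambda m}.$$

**Proof:** Let $Y'$ be an independent copy of a bounded variable $Y$, and put $D=Y'-Y$. By symmetry,
$$\mathbb Ee^{D-D^2/2}=\mathbb E\big[\cosh(D)e^{-D^2/2}\big]\le1.$$
Since $D^2/2\le Y^2+Y'^2$, Jensen's inequality in $Y'$ gives
$$\mathbb E\exp(\mathbb EY-Y-Y^2-\mathbb EY^2)\le1.$$
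Apply this to $Y=\lambda h(z,\tau_i)$, conditionally on the past, for $i=m,\dots,1$. We get $\mathbb Ee^{F(z)}\le1$ for each $z$, where
$$F(z)=m\lambda(\overline h-\widehat h)-m\lambda^2\big(\overline{h^2}+\widehat{h^2}\big).$$
Let $U=\ln\mathbb E_{P_0}e^F$. The claim is then the variational inequality $\mathbb E_PF\le\mathrm{KL}(P\|P_0)+U$. ∎

We will combine several such variables $U_j$. If $a_j\ge0$ and $\sum_ja_j\le1$, then convexity and Markov's inequality give
$$\Pr\Big(\sum_ja_jU_j>\ln(1/\delta)\Big)\le\delta.\tag{2}$$

In this section a sketch is a list of pairs $(w_i,v_i)\in W\times\{0,1\}^n$. For any list of length at least $s$, define
$$L_s(\tau)=\min_{g\in\mathcal G}\frac1s\sum_{i\le s}\ell_\tau(g(v_i),w_i).$$
The *sketch of $A$* is obtained by drawing the $w_i$ independently from $\pi$ and setting $v_i=A(w_i)$.

**Lemma 3.3:** *Let $L=L(A,\tau)$. For the sketch of $A$, we have $\mathbb E(L_s-L)^2\le C_0Ld/s$.*

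**Proof:** Let $R(g)$ and $R_s(g)$ be the expected and sampled losses of a rule $g$, and let $g^*$ attain $L$.

If $L\le d/s$, use $0\le L_s\le R_s(g^*)$ and $\mathbb ER_s(g^*)^2\le L^2+L/s$. These give $\mathbb E(L_s-L)^2\le2L^2+L/s\le3Ld/s$.

Now suppose that $L>d/s$. The relative entropy between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. So the relative entropy form of the inequality of [Hoeffding, 1963] yields
$$\Pr\big(|\sqrt{R_s(g)}-\sqrt{R(g)}|\ge u\big)\le2e^{-su^2}.$$
Hence $X=|\sqrt{L_s}-\sqrt L|$ satisfies $\Pr(X\ge u)\le2^{d+1}e^{-su^2}$. Integrating, $\mathbb EX^2=O(d/s)$ and $\mathbb EX^4=O(d^2/s^2)=O(Ld/s)$. Finally,
$$(L_s-L)^2\le X^2(2\sqrt L+X)^2\le8LX^2+2X^4.\qquad∎$$

A single sketch size would give a poor dependence on $\varepsilon$, so we use a doubling sequence of sizes. Each doubling makes the sketch twice as costly, but halves the mean square of the correction it supplies.

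**Proof of Theorem 3.1:** For $0\le j<J$, let $s_j=2^jd$. Put $h_0=L_{s_0}$, and $h_j=L_{s_j}-L_{s_{j-1}}$ for $j\ge1$. These are functions of the sketch and the problem alone.

Let $P_{A,j}$ be the law of the first $s_j$ pairs in the sketch of $A$. As the reference law $P_0$, draw each $w_i$ from $\pi$ and each $v_i$ uniformly, all independently. Then $\mathrm{KL}(P_{A,j}\|P_0)\le ns_j$. Also,
$$\mathbb E_{P_{A,j}}h_j^2\le C_12^{-j}L(A,\tau).$$
For $j\ge1$ this follows from Lemma 3.3. For $j=0$ it follows from $\mathbb EL_s^2\le\mathbb EL_s\le L$.

Let $\lambda=\eta/(2C_1J)$. Apply Lemma 3.2 to $h_j$ with parameter $2^j\lambda$, and sum over $j$. Writing $L^*(A,\tau)=\mathbb EL_{s_{J-1}}$, we obtain, for every $A$,
$$\overline{L^*}-\widehat{L^*}\le\frac\eta2(\overline L+\widehat L)+\frac{Jnd+\sum_j2^{-j}U_j}{\lambda m}.$$
The $U_j$ do not depend on $A$. By (2), we have $\sum_j2^{-j}U_j\le2\ln(2/\delta)$ with probability at least $1-\delta/2$.

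Since $s_{J-1}\ge md$, Lemma 3.3 also gives
$$|L^*-L|\le\sqrt{C_0L/m}\le\frac{\eta L}2+\frac{C_0}{2\eta m}.$$
Combining the last two displays bounds $\overline L-\widehat L$ as required. The same argument with $-h_j$ bounds $\widehat L-\overline L$. ∎

### 3.2 HOW MANY PROBLEMS ARE NEEDED

One might expect the product $nd$ to be an artifact of the proof, with $n+d$ the right answer. It is not. We construct rules for which each attribute can be tuned to about $d$ problems independently.

**Theorem 3.4:** *Let $n,d\ge2$ satisfy $d\ge C\log n$ and $n\ge C\log d$. There are a world and a class of at most $2^d$ rules with the following property. Let $\varepsilon\le c$, and consider any procedure, possibly randomized, that is given $m$ i.i.d. estimation problems in full and outputs a vocabulary $A$.*

*(a) If $m\le c\,nd/\varepsilon^2$, then for some distribution on problems, $\mathbb E\overline L(A)\ge\min_{A'}\overline L(A')+\varepsilon$.*

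*(b) If $m\le c\,nd/\varepsilon$, then for some distribution on problems, $\min_{A'}\overline L(A')=0$ and $\mathbb E\overline L(A)\ge\varepsilon$.*

**Proof:** Let $B=\lfloor n/2\rfloor$, $D=\lfloor d/2\rfloor$ and $K=4D$. Take $W=[K]$ with the uniform distribution. By the Gilbert–Varshamov bound, there is a linear encoding $E:\mathbb F_2^D\to\mathbb F_2^K$ of relative distance at least $1/5$. Problems are indexed by $T=[B]\times[D]\times\{0,1\}$.

*The problems.* We choose values $p_\tau(w)\in\{0,1\}$ with the following property. If maps $\alpha:W\to W$ and $\theta:T\to T$ move fractions $a$ and $t$ of their domains, then
$$p_{\theta(\tau)}(\alpha(w))\ne p_\tau(w)\ \text{ for at least a fraction }(a+t)/16\text{ of the pairs }(\tau,w).\tag{3}$$

Independent fair bits have this property with positive probability. To see this, join each pair moved by $(\theta,\alpha)$ to its image. There are at least $(a+t)K|T|/2$ edges. Deleting one from each cycle leaves a forest containing at least half of them. Disagreements along the edges of a forest are independent fair bits. By Hoeffding's inequality, (3) therefore fails with probability at most $\exp(-(a+t)K|T|/32)$.

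There are at most $K^{2aK}|T|^{2t|T|}$ pairs of maps with given $a$ and $t$. Our assumptions ensure that $|T|/32\ge2\ln K+2$ and $K/32\ge2\ln|T|+2$. So the total failure probability, over $(a,t)\ne(0,0)$, is at most $(1-e^{-2})^{-2}-1<1$.

*The rules.* Through a fixed surjection, we read $n$ attribute values as a pair $(w',v)\in W\times\{0,1\}^B$. Let $\kappa=1/128$. There is one rule $g_{\tau,u}$ for each $\tau=(b,i,\beta)$ and each $u\in\mathbb F_2^D$ with $u_i=\beta$. It checks whether $v_b=E(u)_{w'}$. If so, it outputs $p_\tau(w')$. Otherwise it outputs this value moved by $\sqrt\kappa$ toward $1/2$. There are at most $2^d$ rules.

*A bound for every vocabulary.* A vocabulary $A$ determines a map $\alpha:W\to W$ and words $v_1,\dots,v_B\in\{0,1\}^K$. For $\tau=(b,i,\beta)$, let $\rho(A,\tau)$ be the relative distance from $v_b$ to the coset $\{E(u):u_i=\beta\}$. We claim that if a distribution $Q$ on $T$ has all its weights between $1/(2|T|)$ and $2/|T|$, then
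$$\mathbb E_QL(A,\tau)\ge\kappa\,\mathbb E_Q\rho(A,\tau).\tag{4}$$

Let $g_{\theta(\tau),u(\tau)}$ be a best rule for $\tau$, and define $a,t$ as above. The loss of this rule at $w$ is at least $1/2$ times the indicator of a disagreement in (3), plus $\kappa$ times the indicator of a failed check. If $\theta(\tau)=\tau$, the check fails on at least a fraction $\rho(A,\tau)-a$ of the states. Hence
$$\mathbb E_QL\ge(a+t)/64+\kappa(\mathbb E_Q\rho-a-2t),$$
which proves (4).

Let $\rho_i\ge1/5$ be the distance between the two cosets for index $i$. The triangle inequality gives
$$\rho(A,(b,i,0))+\rho(A,(b,i,1))\ge\rho_i.\tag{5}$$
For $\sigma\in\{0,1\}^{B\times D}$, let $A^\sigma$ have $\alpha(w)=w$ and $v_b=E(\sigma_b)$. Its loss on $(b,i,\sigma_{bi})$ is zero. By linearity, its loss on $(b,i,1-\sigma_{bi})$ is at most $\kappa\rho_i$. From now on, $\sigma$ is uniformly random.

*Part (a).* Let $\gamma=40\varepsilon/\kappa\le1/2$. Give $(b,i,\beta)$ probability $(1+\gamma)/|T|$ if $\beta=\sigma_{bi}$, and $(1-\gamma)/|T|$ otherwise.

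From the output $A$, guess $\sigma_{bi}$ to be the $\beta$ that minimizes $\rho(A,(b,i,\beta))$. A wrong guess implies $\rho(A,(b,i,\sigma_{bi}))\ge1/10$. By (4) and (5), the difference $\overline L(A)-\overline L(A^\sigma)$ is therefore at least $\kappa\gamma/10$ times the fraction of wrong guesses.

Changing one bit of $\sigma$ changes the law of the sample by relative entropy at most $3m\gamma^2/(BD)\le1/2$. By Pinsker's inequality, each guess is wrong with probability at least $1/4$. The expected excess loss, averaged over $\sigma$, is thus at least $\kappa\gamma/40=\varepsilon$.

*Part (b).* Let $\gamma=20\varepsilon/\kappa$. With probability $\gamma$ draw $(b,i)$ uniformly, and otherwise take $(1,1)$. Present the problem $(b,i,\sigma_{bi})$. Then $A^\sigma$ has zero loss.

The expected number of pairs $(b,i)$ seen is at most $1+\gamma m$, and the unseen bits of $\sigma$ remain uniform. By (4) and (5), every vocabulary has average loss at least $\kappa/10$ over $T$. Since losses are at most one,
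$$\mathbb E\overline L(A)\ge\gamma\Big(\frac\kappa{10}-\frac{1+\gamma m}{BD}\Big)\ge\frac{\gamma\kappa}{20}=\varepsilon.\qquad∎$$

## 4 INDEPENDENT ATTRIBUTES

We now return to estimation by ignoring attributes. For an estimation problem with probabilities $p=p_\tau$, let
$$V(S)=\mathbb E\big(p-\mathbb E[p\mid A_S]\big)^2,\qquad\Lambda_k(A,\tau)=\min_{|S|\le k}V(S).$$
Thus $\Lambda_k$ is the squared bias incurred by keeping the best $k$ attributes and pooling over the rest. It vanishes when $k$ attributes carry all the relevant information.

Theorem 3.1 applies here with $d$ of order at least $2^k$. For independent attributes we can do exponentially better. The reason is that irrelevance can be checked without learning the probability table: we resample a few attributes at random, and see whether $p$ changes.

**Theorem 4.1:** *Let $1\le k\le n$, and suppose that all problems are estimation problems. With probability at least $1-\delta$, every independent vocabulary $A$ satisfies*
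$$\overline{\Lambda_k}(A)\le C\Big(Jk\,\widehat{\Lambda_k}(A)+\frac{Jnk^2\ln(n+1)+\ln(1/\delta)}m\Big).$$

For instance, if $\pi$ is uniform on $2^n$ states, the theorem covers all $(2^n)!$ one-to-one vocabularies at once.

**Proof:** We use a different sketch, made of independent *trials* $(\Delta,w,w')$. Put each index into $\Delta\subseteq[n]$ independently with probability $1/(k+1)$. Draw $w$ from $\pi$. Then draw $w'$ from $\pi$ conditioned on agreeing with $w$ on all attributes outside $\Delta$.

The reference law uses the same distribution for $\Delta$, but draws $w$ and $w'$ independently. Given $\Delta$, the relative entropy of a trial equals the entropy of $A_{[n]\setminus\Delta}$. So a sketch of $s$ trials has relative entropy at most $ns$.

For $|S|\le k$, let
$$X_S=\tfrac12\big(p(w)-p(w')\big)^2\,\mathbf 1\{\Delta\cap S=\emptyset\}.$$
We claim that
$$\frac{V(S)}{e(k+1)}\le\mathbb EX_S\le V(S).\tag{6}$$
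Given $\Delta$, the mean of $\frac12(p(w)-p(w'))^2$ is $V([n]\setminus\Delta)$. This is at most $V(S)$ when $\Delta$ misses $S$, which proves the upper bound.

For the lower bound we use independence. It gives the orthogonal decomposition $\mathbb E[p\mid A_R]=\sum_{B\subseteq R}p_B$ for every $R\subseteq[n]$ [Efron and Stein, 1981]. Hence
$$V(R)=V([n])+\sum_{B\not\subseteq R}\mathbb Ep_B^2.$$
The set $\Delta$ misses $S$ with probability at least $1/e$. Given this, it meets any fixed $B\not\subseteq S$ with probability at least $1/(k+1)$. This proves (6).

Fix $\gamma\in(0,1]$, and put
$$\mu=\frac\gamma{e(k+1)},\qquad s=\Big\lceil\frac{8(k\ln(n+1)+\ln2)}\mu\Big\rceil.$$
Let $h(z,\tau)=1$ if the average of $X_S$ over the $s$ trials exceeds $\mu/2$ for every $|S|\le k$, and let $h=0$ otherwise. This function does not refer to the vocabulary.

Suppose that $\Lambda_k>\gamma$. By (6), every $X_S$ then has mean at least $\mu$. The Chernoff bound gives $\mathbb Eh\ge1-(n+1)^ke^{-s\mu/8}\ge1/2$. In all cases, Markov's inequality for the best $S$ gives $\mathbb Eh\le2\Lambda_k/\mu$. Thus
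$$\tfrac12\mathbf 1\{\Lambda_k>\gamma\}\le\mathbb Eh\le2\Lambda_k/\mu.$$

Since $h^2=h$, Lemma 3.2 with $\lambda=1/2$ gives $\overline{\mathbb Eh}\le3\widehat{\mathbb Eh}+4(ns+U)/m$. Consequently,
$$\gamma\,\overline{\mathbf 1\{\Lambda_k>\gamma\}}\le12e(k+1)\widehat{\Lambda_k}+\frac{8n\gamma s+8\gamma U}m,$$
where $\gamma s=O(k^2\ln(n+1))$ and $U$ does not depend on $A$.

Sum this over $\gamma=2^{-j}$ for $1\le j\le J$, and use
$$\Lambda_k\le2^{-J}+\sum_{j=1}^J2^{-j}\,\mathbf 1\{\Lambda_k>2^{-j}\}.$$
Bounding $\sum_j2^{-j}U_j$ by (2) completes the proof. ∎

The linear dependence on $n$ is necessary for any procedure. Let $W=\{0,1\}^N$ be uniform, with $N\gg n$, and let the problems ask for $n$ hidden, randomly chosen coordinates. After $n/2$ problems, the next one is new with probability at least $1/2$. The mutual informations between an $n$-bit vocabulary and the $N$ coordinates sum to at most $n$ bits. So its expected loss on a random unseen coordinate tends to $1/4$ as $N$ grows.

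It is less clear that independence is needed, since the proof uses it only in (6). It is needed, because dependent attributes can hold shares of a secret. The shares can be arranged to disclose the secret for exactly the problems seen so far.

**Theorem 4.2:** *For infinitely many $k$, with $n=2k$, there are a world and a family of at least $k^{c\log k/(\log\log k)^2}$ events with the following properties.*

*(a) Some independent vocabulary has $\Lambda_k=0$ on every event in the family.*

*(b) For every subfamily, some vocabulary has $\Lambda_k=0$ on that subfamily and $\Lambda_k\ge3/16$ on every other event in the family.*

Suppose that problems are drawn uniformly from this family. Until half of it has been seen, there is always a vocabulary with a perfect record and with $\overline{\Lambda_k}\ge3/32$. For comparison, ignoring all attributes costs at most $1/4$.

The proof uses the following theorem of [Liu et al., 2018], on multiparty *conditional disclosure of secrets*. For each $r$ there is a length $\ell=2^{O(\sqrt r\log r)}$ with this property. For every $\Sigma\subseteq\{0,1\}^r$, there are a finite random string $\omega$ and $\ell$-bit messages $F_{i,\beta}(\xi,\omega)$, indexed by $i\in[r]$ and $\beta\in\{0,1\}$ and depending on a secret $\xi\in\{\pm1\}$, such that:

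- if $t\in\Sigma$, the tuple $(F_{i,t_i})_{i\le r}$ determines $\xi$;
- if $t\notin\Sigma$, this tuple has the same distribution for both values of $\xi$.

**Proof of Theorem 4.2:** A state contains independent fair signs $\xi$ and $Z_{i,\beta}$. For each $\Sigma$, it also contains independent copies of the auxiliary randomness used below. The events are
$$E_t=\Big\{\xi\prod_{i\le r}Z_{i,t_i}=1\Big\},\qquad t\in\{0,1\}^r.$$
Let $q=4r\ell$ and $k=r(\ell q+1)$. Then $\log k=O(\sqrt r\log r)$, so the number $2^r$ of events is as large as claimed.

For (a), take the attributes $\xi Z_{1,\beta}$, together with $Z_{i,\beta}$ for $i>1$, and pad with constants.

For (b), fix $\Sigma$. Encode each bit of each message $F_{i,\beta}$ by a *group* of $q$ attributes, chosen uniformly subject to their parity being that bit. For a group with $y$ ones, define $\chi=(-1)^{\lfloor y/2\rfloor}$. For each $(i,\beta)$, add one more attribute,
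$$Y_{i,\beta}=Z_{i,\beta}\prod\chi,$$
where the product is over the $\ell$ groups of $F_{i,\beta}$. The $Y_{i,\beta}$ are independent fair signs, jointly independent of $\xi$, $\omega$ and the groups. There are $2k$ attributes in all.

Let $S_t$ consist of the $k$ attributes belonging to the pairs $(i,t_i)$. The event $E_t$ says that the product of $\xi$ with all the $Y$'s and $\chi$'s of $S_t$ equals $1$. If $t\in\Sigma$, then $S_t$ determines $\xi$, and hence determines $E_t$.

Now let $t\notin\Sigma$, and let $S$ be any set of at most $k$ attributes. There are three cases.

1. *$S$ omits some $Y_{i,t_i}$.* Then $E_t$ is independent of $A_S$, and $V(S)=1/4$.

2. *$S$ contains no complete group outside $S_t$.* Then the attributes in $S\setminus S_t$ are fair bits, jointly independent of $(\xi,A_{S_t})$. Also, $A_{S_t}$ is independent of $\xi$, because $t\notin\Sigma$. Again $V(S)=1/4$.

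3. *Neither of these holds.* Then $S$ uses at least $q$ attributes outside $S_t$, so it omits at least $q$ group attributes of $S_t$. These fall in $r\ell$ groups, so some group has $j\ge4$ omitted attributes. Condition on $\xi$, $\omega$ and all attributes except these $j$. The omitted bits are uniform subject to a fixed parity. If $y'$ of them are ones, then $\chi$ is a fixed unit multiple of $\mathrm i^{y'}$, where $\mathrm i=\sqrt{-1}$. Therefore
$$|\mathbb E\chi|=\Big|\Big(\frac{1+\mathrm i}2\Big)^j\pm\Big(\frac{1-\mathrm i}2\Big)^j\Big|\le2^{1-j/2}\le\frac12.$$
The conditional probability of $E_t$ thus lies in $[1/4,3/4]$, and $V(S)\ge3/16$. ∎

## 5 JUSTIFICATION AND EXTENSIONS

Our main assumption is that all problems share the distribution $\pi$. This is Grove and Koller's model of a single world, and it cannot simply be omitted. Divide $W$ into triples and mark one random state in each. Let each problem use the uniform distribution on one triple and ask for its marked state. The single attribute "marked" serves all these problems. But any one binary attribute leaves two states of each triple indistinguishable, so it has constant expected loss on unseen triples. The agent then needs $\Omega(|W|)$ problems.

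Several other assumptions can be relaxed.

- **Finite observations.** Suppose that the estimation problems are i.i.d., and that for each the agent has $N$ fresh independent observations $(w,y)$, where $y$ is a bit with mean $p_\tau(w)$. Let it minimize the observed squared error over a class $\mathcal H$ of vocabularies and one rule per problem. Apply Hoeffding's inequality to the $|\mathcal H||\mathcal G|^m$ choices, and then (1). For fixed $\delta$, the expected loss of the chosen vocabulary exceeds the best in $\mathcal H$ by
$$O\Big(J\sqrt{\frac{nd}m}+\sqrt{\frac{\ln|\mathcal H|}{mN}+\frac dN}\Big).$$
The size of $\mathcal H$ is therefore paid for by the total number of observations, even when they come from few problems.

- **Arbitrary sequences of problems.** Suppose that the agent knows $\pi$, must choose a vocabulary before each problem, and then sees that problem in full. There is a randomized strategy whose expected total loss, on every fixed sequence of $m$ problems, is within $O(J\sqrt{ndm})$ of that of the best vocabulary in hindsight.

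  To prove this, round all losses to multiples of $1/m$, which makes the game finite. As in [Abernethy et al., 2009], the minimax theorem lets us assume that the sequence has a known distribution. Choosing at each step the vocabulary of least conditional expected loss gives expected regret at most $m\,\mathbb E\max_A(\overline L-\widehat L)$. Now integrate the tail bound of Theorem 3.1 with $\eta=\min(1,J\sqrt{nd/m})$.

- **Randomized descriptions.** Let $A(w)$ be a random element of any finite set, and fix a distribution $\nu$ on that set. Theorem 3.1 holds simultaneously for all $A$ with $\mathbb E_w\mathrm{KL}(A(w)\|\nu)\le n$. We only replace the uniform reference law by $\nu$. So what matters is how much information a description carries about the state.

- **Nearly independent attributes.** Suppose that the law of $A$ is within a factor $K$, in both directions, of a product law. Since $V(S)$ is a minimum of expected squares, reweighting $\pi$ to make $A$ independent changes it by at most a factor $K$. The lower bound in (6) loses a factor $K^2$, and Theorem 4.1 holds with $C$ replaced by $CK^2$.

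## 6 COMPARISON TO OTHER WORK

The model of randomly drawn problems is due to [Baxter, 2000]. His bounds for learning a representation, like those of [Maurer et al., 2016] and [Aliakbarpour et al., 2024], depend on the complexity of the class of representations. These works allow each problem its own distribution on states, and the example in Section 5 shows that some such dependence is then unavoidable. For norm-bounded linear representations, bounds free of the ambient dimension are known [Maurer and Pontil, 2010; Maurer et al., 2016]. Our bounds allow arbitrary representations and nonlinear rules.

In [Tripuraneni et al., 2020] and [Du et al., 2021], the complexity of the representation is charged to the total number of observations, as it is in Section 5. They obtain this from a diversity condition relating past problems to future ones. We use a common distribution on states and need no diversity condition.

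A different question is whether the true attributes can be identified. [Lachapelle et al., 2023] prove identifiability from rich families of sparse linear problems, and [Arnal et al., 2024] study how neural networks exploit a hidden factorization of a finite space. Our guarantees do not require a true vocabulary to exist, and do not claim to identify one.

Several of our techniques come from elsewhere. Sampling a few variables and enumerating their values is standard for dense constraint problems [Arora et al., 1995; Barak et al., 2011; Aaronson et al., 2014]. A similar count gives lower bounds for secret sharing [Larsen and Simkin, 2020], and the connection between short messages and learnability appears in [Kremer et al., 1999]. These are the closest antecedents of Theorem 3.1. To obtain its rates, we chain relative entropy bounds in the manner of [Audibert and Bousquet, 2007].

The codeword check in Theorem 3.4 is adapted from Merlin–Arthur protocols for looking up a bit [Aaronson, 2006; Chakrabarti et al., 2009]. Property (3) is added so that the lower bound holds against vocabularies of every form. The resampling test in Theorem 4.1 comes from junta testing [Fischer et al., 2004]. Theorem 4.2 rests on the protocol of [Liu et al., 2018]; our part is to turn it into a vocabulary in which no other choice of $k$ attributes helps.

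## 7 CONCLUSION

We have asked when past success justifies a vocabulary. In a single world, the number of problems required is governed by the number of attributes and the complexity of the rules that use them. It does not depend on how complicated the attributes are to define. For estimation by ignoring attributes, independence makes a polynomial number of problems sufficient, and without it a polynomial number can be misleading.

Some questions remain. We have not shown how to find a vocabulary with a good record efficiently. We do not know the right power of $k$ in Theorem 4.1. For dependent attributes, there is a wide gap between the superpolynomial lower bound of Theorem 4.2 and the upper bound of Theorem 3.1, which is exponential in $k$.
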